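# Wavelet Regression along Continuous Time Processes: Minimax Rates and the Regularity of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate an $s$-smooth regression function on $\mathbb R^d$ from a continuous record of length $T$. The design has local regularity $H$, expressed by two-sided bounds on conditional densities, and need be neither mixing nor stationary. The noise is exogenous, sub-Gaussian, unpredictable beyond a fixed lag, and Hölder of order $r<s$ in space and $rH$ in time. Put $d^*=d-1/H-2r$. For known class parameters, we obtain the pointwise rates $T^{-1/2}$, $(\log T/T)^{1/2}$ and $T^{-s/(2s+d^*)}$ according as $d^*$ is negative, zero or positive, together with the corresponding uniform rates. Under a bound on hitting probabilities, all these rates are minimax. If moreover $Hd>1$, kernel and wavelet Nadaraya–Watson estimators with nondegenerate denominator miss them by a power of $T$. For elliptic diffusion designs, $r=1$ and $s>1$, the parametric rate holds up to dimension three.

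**Keywords:** multivariate regression estimation, continuous time processes, ergodicity, minimax rates, wavelet-based estimators, martingale differences.

**Mathematics Subject Classification:** 62G08; 62M09; 62C20.

## 1. INTRODUCTION

Let $\mathbf X=\{\mathbf X_t:t\ge0\}$ be an $\mathbb R^d$-valued process, observed together with
$$Y_t=m(\mathbf X_t)+\varepsilon_t,\qquad 0\le t<T.\tag{1.1}$$
The usual estimators of $m(\cdot)$, whether built from a kernel or from a wavelet basis, are local averages
$$m_T(\mathbf x)=\frac{\int_0^T\mathcal K(\mathbf x/h_T,\mathbf X_t/h_T)\,Y_t\,dt}{\int_0^T\mathcal K(\mathbf x/h_T,\mathbf X_t/h_T)\,dt}.\tag{1.2}$$
Bouzebda, Didi and El Hajj (2015) study the wavelet version for stationary ergodic data. They replace mixing by conditional densities and a martingale structure at a fixed lag. Their results are stated with the normalization $(Th_T^d)^{1/2}$ of independent samples, and they leave Besov classes and nonstationary processes for future work. Behind their study lies a basic question: how accurately does a continuous record determine $m$ when no mixing is assumed?

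Earlier answers, obtained under mixing, concern the irregularity of the design. Castellana and Leadbetter (1986) found that a density can be estimated at the rate $T^{-1/2}$, and Leblanc (1995) obtained this rate with wavelets. Blanke and Bosq (2000) described intermediate rates. For kernel and local linear regression, see Bosq (1997), Blanke and Bosq (2008) and Shen and Sun (2010). In this theory, a path that moves by $\tau^H$ in time $\tau$ yields a variance of order $1/(Th^{d-1/H})$ when $Hd>1$. The parametric rate then requires $Hd<1$, which for a diffusion means $d=1$.

Continuous time has a second feature, which (1.2) does not use. A measurable, stationary, square integrable noise is always continuous in quadratic mean, so increments of $Y$ are less noisy than values of $Y$. We show that this changes the rate. Suppose that the noise is exogenous and sub-Gaussian, has a martingale structure at a fixed lag, and has regularity $r$ in space and $rH$ in time. Suppose that $m$ has smoothness $s>r$. Under the design conditions (C.1)–(C.4) below, the pointwise minimax rate is
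$$\rho(T)=\begin{cases}T^{-1/2},&d^*<0,\\ (\log T/T)^{1/2},&d^*=0,\\ T^{-s/(2s+d^*)},&d^*>0,\end{cases}\qquad\text{where}\quad d^*=d-\frac1H-2r.\tag{1.3}$$
The uniform minimax rate is $T^{-1/2}$ in the first case and $\rho(T/\log T)$ in the others. For a diffusion design and $r=1$, the critical dimension is therefore four instead of two. In dimensions two and three, $m(\mathbf x)$ can be estimated at the parametric rate although the path never visits $\mathbf x$.

The reason is that a wavelet has vanishing moments, so a wavelet coefficient of $m$ is an average of increments of $m$. At scale $h$ these increments can be read from $Y$ over time lags $h^{1/H}$, where the noise has size $h^r$. The lag must change with the level, and a single local average cannot do this.

Several related ideas are known. In discrete time, using the correlation of the errors improves constants (Wang (2003), Xiao *et al.* (2003)). For continuous time linear models, see Hannan (1975) and Dette *et al.* (2019). Closest in spirit are Hall and Yatchew (2007), who lower the effective dimension when derivatives are observed, and Cai and Yuan (2011), who find a transition to the parametric rate for functional data. Our duality argument adapts the modulus of continuity of Donoho (1994). Bounding optimal weights by inverse probability weights is familiar from work such as Hirshberg and Wager (2021). The balance between levels is that of multilevel Monte Carlo (Giles (2008)), and we use the grouping device behind the median of means (Nemirovsky and Yudin (1983)). We have not found the rates (1.3), or the inequality along the path that yields them (Proposition 6.3), in the literature.

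Section 2 fixes the notation. Section 3 defines the estimators and treats an arbitrary design path. Section 4 gives the rates, with lower bounds in Section 4.1. Section 5 lists open questions, and Section 6 contains the proofs.

## 2. MULTIRESOLUTION ANALYSIS

Fix $H\in(0,1]$, numbers $0<r<s$, an integer $R>s$, a compact set $D\subset\mathbb R^d$ and a bounded open set $O\supset D$. The horizon $T$ is an integer, the paths of $\mathbf X$ are right-continuous, and $I_i=[i,i+1)$. The lag in the martingale conditions is taken as the unit of time.

We use an $R$-regular multiresolution analysis whose scale function $\phi$ and wavelets $\psi_1,\dots,\psi_{2^d-1}$ are supported in a cube of side $A$. The wavelets are orthogonal to polynomials of degree at most $R$; see Meyer (1992). Put
$$h_j=A2^{-j},\qquad \tau_j=h_j^{1/H}.$$
Choose $j_0\ge1$ so that $\tau_{j_0}\le1/2$ and every cube of side $h_{j_0}$ meeting $D$ lies in $O$.

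Let $\psi_\lambda$ run through the functions $\phi(2^{j_0}\mathbf x-\mathbf k)$ and $\psi_i(2^j\mathbf x-\mathbf k)$, $j\ge j_0$, $\mathbf k\in\mathbb Z^d$. Write $|\lambda|$ for the level and $Q_\lambda$ for the supporting cube, of side $h_{|\lambda|}$. A point belongs to boundedly many cubes of each level. Set
$$\theta_\lambda(g)=2^{|\lambda|d}\int g\,\psi_\lambda,\qquad \mathbf B_s(L)=\Big\{\sum_\lambda c_\lambda\psi_\lambda:\ |c_\lambda|\le L2^{-|\lambda|s}\Big\}.$$
This is a ball of the Besov space $\mathbf B_{s,\infty,\infty}$. The series converge uniformly, $c_\lambda=\theta_\lambda(g)$, and the members of the ball are uniformly Hölder of order $\min(r,1)$.

To measure the noise, let $\Pi$ be the span of the monomials $t^a\mathbf x^{\boldsymbol\beta}$ with $a/H+|\boldsymbol\beta|<r$, and let $M=\dim\Pi$. A *box of size $h$* is the product of a closed interval of length $h^{1/H}$ and a closed cube of side $h$. For $F:\mathbb R\times\mathbb R^d\to\mathbb R$, let $\|F\|$ be the least $c$ such that

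- $|F|\le c$ everywhere, and
- on every box of size $h\le1$, $F$ is within $ch^r$ of some member of $\Pi$.

A function of finite norm is continuous. If $r\le1$, then $M=1$ and $\|\cdot\|$ is equivalent to the Hölder norm of order $r$ for the distance $|t-t'|^H+|\mathbf x-\mathbf x'|$. Viewing $\psi_\lambda$ as constant in $t$, Taylor's formula gives
$$\|\psi_\lambda\|\le C2^{|\lambda|r}.\tag{2.1}$$

## 3. ESTIMATION ALONG AN ARBITRARY PATH

A *weight* is a finitely supported real function $w=(w_t)$ of time. Write $w(Y)=\sum_tw_tY_t$, let $w^i$ be the restriction of $w$ to $I_i$, and put
$$\|w\|_*=\sup\Big\{\sum_tw_tF(t,\mathbf X_t):\ \|F\|\le1\Big\}.$$
Let $\mathcal G_t$ be the $\sigma$-field generated by the whole design $\mathbf X$ and by $\{\varepsilon_u:u<t\}$. We make one assumption on the noise.

**(N)** For every $i\ge0$ and every weight $w$ supported in $I_i$,
$$\mathbb E\big[\exp w(\varepsilon)\mid\mathcal G_{i-1}\big]\le\exp\big(\sigma^2\|w\|_*^2/2\big).$$

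**Comments on the hypothesis.** Condition (N) implies $\mathbb E[\varepsilon_t\mid\mathcal G_{i-1}]=0$ for $t\in I_i$. This corresponds to condition (N.5) of Bouzebda *et al.* (2015). It is more restrictive in that we condition on the whole design, which excludes feedback from the noise to $\mathbf X$.

For $r\le1$ there is a simple sufficient condition. Suppose that, given $\mathbf X$, the noise is centered and 1-dependent, and that its sub-Gaussian norms satisfy
$$\|\varepsilon_t\|_{\rm sg}\le\sigma',\qquad\|\varepsilon_t-\varepsilon_{t'}\|_{\rm sg}\le\sigma'\big(|t-t'|^H+|\mathbf X_t-\mathbf X_{t'}|\big)^r.$$
Then (N) holds with $\sigma=C\sigma'$. To see this, apply a norming functional of $w(\varepsilon)$ to each $\varepsilon_t$. The result is a bounded Hölder function of $(t,\mathbf X_t)$, which extends to $\mathbb R\times\mathbb R^d$ by McShane's formula. Hence $\|w(\varepsilon)\|_{\rm sg}\le C\sigma'\|w\|_*$.

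An example with $r=1$ is $Y_t=\Psi(\mathbf X_t,V_t)$, where $\Psi$ is bounded and Lipschitz, and $V$ is a stationary 1-dependent Gaussian process, independent of $\mathbf X$, with $\mathbb E|V_t-V_0|^2\le Ct^{2H}$.

We now define the estimators. Let $\theta$ be a nonzero finite linear combination of coefficients $\theta_\lambda$ and evaluations $\delta_{\mathbf x}:g\mapsto g(\mathbf x)$. Let $\ell\ge1$. For weights supported on rational times in $[0,T)$, consider the convex criterion
$$\mathcal R(w)=L\sum_\lambda2^{-|\lambda|s}\Big|\sum_tw_t\psi_\lambda(\mathbf X_t)-\theta(\psi_\lambda)\Big|+\sigma\Big(\ell\sum_{i<T}\|w^i\|_*^2\Big)^{1/2}.\tag{3.1}$$
Enumerate such weights with rational values, take the first one with $\mathcal R(w)\le2\inf\mathcal R$, and set
$$\widehat\theta^{(\ell)}=w(Y).$$
This construction does not use the law of $\mathbf X$.

Call $(g,F_0,\dots,F_{T-1})$ *admissible* if
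$$g\in\mathbf B_s(L),\qquad\sum_{i<T}\|F_i\|^2\le\sigma^2\ell,\qquad g(\mathbf X_t)=F_i(t,\mathbf X_t)\quad(t\in I_i,\ i<T).\tag{3.2}$$
Let $\omega_T(\theta,\ell)$ be the supremum of $\theta(g)$ over admissible systems. It depends only on the observed design and is nondecreasing in $\ell$.

**Theorem 3.1.** *For every right-continuous design the following hold.*

(a) $\inf\mathcal R=\omega_T(\theta,\ell)>0$.

(b) *If $m\in\mathbf B_s(L)$ and* (N) *holds, then for all $z\ge1$,*
$$\mathbb P\big(|\widehat\theta^{(\ell)}-\theta(m)|>2z\,\omega_T(\theta,\ell)\mid\mathbf X\big)\le2e^{-z^2\ell/4}.$$

(c) *Fix the design path. For any estimator $\widetilde\theta$ there are $m\in\mathbf B_s(L)$ and a Gaussian noise satisfying* (N) *such that*
$$\mathbb P\big(|\widetilde\theta-\theta(m)|\ge\omega_T(\theta,\ell)\big)\ge\Phi(-\sqrt\ell),$$
*where $\Phi$ is the standard normal distribution function.*

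Thus $\omega_T$ is the minimax accuracy for the path at hand, up to absolute constants. Part (b) also gives confidence intervals that are valid for every $T$. The main task is to find the size of $\omega_T$.

## 4. MULTIVARIATE REGRESSION ESTIMATION

Let $\mathbf X$ be adapted to a filtration $(\mathcal F_t)$, and put $\nu=d-1/H$. For $i\ge1$, let $K_i\in[1,\infty]$ be $\mathcal F_{i-1}$-measurable. Conditions (C.1) and (C.2) are imposed on the event $\{K_i<\infty\}$. They refer to times in $I_i$ and to jointly measurable conditional densities given $\mathcal F_{i-1}$.

**(C.1)** The density of $\mathbf X_t$ is at most $K_i$ on $O$. For $t\ne t'$, the density of $(\mathbf X_t,\mathbf X_{t'})$ is at most $K_i|t-t'|^{-Hd}$ on $O^2$.

**(C.2)** For every cube $Q\subset O$ of side $\tau^H$, the density of $(\mathbf X_t,\mathbf X_{t+\tau/M},\dots,\mathbf X_{t+\tau})$ is at least $K_i^{-1}\tau^{-HdM}$ on $Q^{M+1}$.

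**(C.3)** Almost surely, there is $K<\infty$ such that $\liminf_n n^{-1}\#\{i\le n:K_i\le K\}>0$.

The last condition is used only for lower bounds, and only when $\nu>0$.

**(C.4)** For all $\mathbf x\in D$, $h>0$, $t\ge0$ and $i\ge0$,
$$\mathbb P(|\mathbf X_t-\mathbf x|\le h)\le Ch^d,\qquad\mathbb P\Big(\inf_{u\in I_i}|\mathbf X_u-\mathbf x|\le h\Big)\le Ch^{\nu}.$$

**Comments on hypotheses.** When $r\le1$, only one- and two-point densities occur. Condition (C.3) is the only requirement on long-run behavior. By Birkhoff's theorem it holds whenever $(K_i)$ is a stationary sequence of finite random variables. No moment of $K_i$ and no speed in the ergodic theorem is needed.

**Proposition 4.1.** *Conditions* (C.1)–(C.3)*, and* (C.4) *when $\nu>0$, hold in the following cases.*

(a) *$0<H<1$, $r$ is arbitrary, and $\mathbf X=\mathbf G+\mathbf Z$. Here $\mathbf G_t=\int_{-\infty}^t\gamma(t-u)\,d\mathbf W_u$, with $\mathbf W$ a standard Brownian motion in $\mathbb R^d$ and $\gamma(u)=u^{H-1/2}e^{-u}$. The process $\mathbf Z$ is stationary and independent of $\mathbf W$, and its $H$-Hölder norm on $[0,1]$ has a finite $d$-th moment.*

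(b) *$H=1$, $r\le1$, and $\mathbf X$ is as in* (a) *with $\gamma(u)=ue^{-u}$.*

(c) *$H=1/2$, $r$ is arbitrary, and $\mathbf X$ is a stationary continuous strong Markov process whose transition density satisfies*
$$C^{-1}t^{-d/2}e^{-C|\mathbf x-\mathbf y|^2/t}\le p_t(\mathbf x,\mathbf y)\le Ct^{-d/2},\qquad0<t\le2.$$

In (a) and (b), $\mathbf Z$ may be a periodic or chaotic signal, so ergodic designs that are not mixing are included. The bounds in (c) are the classical ones for uniformly elliptic diffusions with bounded Hölder coefficients.

We consider three estimators.

1. The pointwise estimator $\widehat m_T(\mathbf x)$ is $\widehat\theta^{(1)}$ for $\theta=\delta_{\mathbf x}$.

2. The wavelet estimator is $\widehat m_T^{\,w}=\sum\widehat\theta_\lambda^{(1)}\psi_\lambda$, summed over the $\lambda$ with $Q_\lambda\cap D\ne\emptyset$ and $2^{|\lambda|s}\le T$.

3. The adaptive estimator $\widehat m_T^{\,a}$ follows the method of Lepski (1990) and does not use $s$. Let $q=1/\min(r,1)$ and $\ell=\lceil8(qd+2)\log T\rceil$. Divide $D$ into $O(T^{qd})$ cells of diameter at most $T^{-q}$, and choose a point $\mathbf x$ in each. For each $s_k=r+k/\log T<R$, $k\ge1$, form the interval $\widehat\theta^{(\ell)}\pm2\omega_T(\theta,\ell)$, with $\theta=\delta_{\mathbf x}$ and with $s_k$ in place of $s$. Intersect these intervals in order for as long as the intersection is nonempty. On the cell, $\widehat m_T^{\,a}$ is the midpoint of the last nonempty intersection.

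Our main result is the following.

**Theorem 4.2.** *Assume* (N) *and* (C.1)–(C.3)*, and let $m\in\mathbf B_s(L)$ with $r<s<R$. Let $\rho$ be given by* (1.3).

(a) *For every $\mathbf x\in D$,* $\ \widehat m_T(\mathbf x)-m(\mathbf x)=O_{\mathbb P}(\rho(T))$.

(b) *Almost surely,* $\ \sup_{D}|\widehat m_T^{\,a}-m|=O\big(\rho(T/\log T)\big)$.

(c) *If $d^*<0$, then* $\ \sup_D|\widehat m_T^{\,w}-m|=O_{\mathbb P}(T^{-1/2})$.

*The bounds in* (a) *and* (c) *are uniform over $m\in\mathbf B_s(L)$ and over the noises satisfying* (N).

### *4.1. Lower Bounds*

Let $\mathcal M$ be the set of models (1.1) in which $m\in\mathbf B_s(L)$, (N) holds, and $\varepsilon_t=\xi(t,\mathbf X_t)$ for a smooth centered Gaussian field $\xi$ that is independent of $\mathbf X$, and stationary and 1-dependent in time. If $\mathbf X$ is stationary and ergodic, so is $(\mathbf X,Y)$ in each such model, because the product of an ergodic flow and a mixing flow is ergodic.

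**Theorem 4.3.** *If $d^*\ge0$, assume* (C.4)*. There is $c>0$ such that, for all large $T$, all estimators $\widetilde m$ and all $\mathbf x\in D$,*
$$\sup_{\mathcal M}\mathbb P\big(|\widetilde m(\mathbf x)-m(\mathbf x)|\ge c\rho(T)\big)\ge c.$$
*If $d^*\ge0$ and $D$ has nonempty interior, then also*
$$\sup_{\mathcal M}\mathbb P\Big(\sup_D|\widetilde m-m|\ge c\rho(T/\log T)\Big)\ge c.$$

**Theorem 4.4.** *Let $\nu>0$, assume* (C.4)*, and fix $\mathbf x\in D$. In* (1.2)*, let $h_T\le1$ be deterministic, and let $\mathcal K$ be bounded and vanish when its arguments are more than a fixed distance apart. Suppose that, for some $c_0>0$, the denominator is at least $c_0Th_T^d$ in absolute value with probability at least $3/4$. Then, for some $c>0$,*
$$\sup_{\mathcal M}\mathbb P\big(|m_T(\mathbf x)-m(\mathbf x)|\ge cT^{-s/(2s+\nu)}\big)\ge1/4.$$
*This holds already for one fixed smooth noise that is independent of $\mathbf X$.*

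**Some comments on the results.** The condition on the denominator holds for large $T$ whenever the associated density estimator has a positive limit in probability. Since $\nu>\max(d^*,0)$, the loss in Theorem 4.4 is a power of $T$.

For example, take a diffusion design with $d=3$, $r=1$ and $s=2$. The rate for independent data is $T^{-2/7}$, the estimators (1.2) achieve at best $T^{-2/5}$, and the minimax rate is $T^{-1/2}$. For the differentiable designs of Proposition 4.1(b) and $r=1$, we have $d^*=d-3$. A surface over a planar region is then recovered uniformly at the parametric rate.

## 5. CONCLUDING REMARKS AND FUTURE WORK

Under our conditions, continuous observation lowers the dimension twice: by $1/H$ through the motion of the design, and by $2r$ through the regularity of the noise. Theorems 3.1 and 4.2 do not use stationarity. For exogenous regression over $\mathbf B_{s,\infty,\infty}$, they therefore address both questions raised at the end of Bouzebda *et al.* (2015).

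Several problems remain. Our estimators use $H$, $r$, $L$ and $\sigma$, and we have not studied the numerical minimization of (3.1). Feedback from the noise to the design is not covered, because the optimal weights depend on the whole path. We have not treated $s\le r$, or differentiable designs with $r>1$.

## 6. PROOFS

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the fixed parameters and on the integer $K$ introduced below. They do not depend on $T$, $\ell$, levels or locations.

### *Proof of Theorem 3.1*

(a) Let $\mathcal S$ be the set of $(g,F_0,\dots,F_{T-1})$ satisfying the first two conditions of (3.2). Give it the topology of pointwise convergence of the coefficients of $g$ and of the values of the $F_i$. The norm $\|\cdot\|$ is lower semicontinuous in this topology, because the approximating polynomials on a box stay in a bounded subset of the finite-dimensional space $\Pi$. So $\mathcal S$ is convex and compact. Define
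$$\Xi(w;g,F)=\theta(g)-\sum_{i<T}\sum_{t\in I_i}w_t\big(g(\mathbf X_t)-F_i(t,\mathbf X_t)\big).$$

We use the minimax theorem of Fan (1953). It states that $\inf_w\max_y=\max_y\inf_w$ for a function that is convex in $w$ on a convex set, and concave and upper semicontinuous in $y$ on a compact convex set.

Here $\max_{\mathcal S}\Xi=\mathcal R(w)$. Also, $\inf_w\Xi=\theta(g)$ if the last condition of (3.2) holds at all rational times, and $\inf_w\Xi=-\infty$ otherwise. By right-continuity, the condition at rational times implies it at all times. Hence $\inf\mathcal R=\omega_T(\theta,\ell)$, and the supremum defining $\omega_T$ is attained.

For positivity, choose $\lambda$ with $\theta(\psi_\lambda)\ne0$, and let $g$ and all $F_i$ equal a small multiple of $\psi_\lambda$. Since $\mathcal R$ is continuous in the values of $w$, the estimator is well defined.

(b) The chosen weight is a function of $\mathbf X$ with countably many values, so (N) applies to it. Put $S^2=\sum_i\|w^i\|_*^2$. Condition successively along the even blocks, do the same along the odd blocks, and use the Cauchy–Schwarz inequality. This gives
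$$\mathbb E[e^{uw(\varepsilon)}\mid\mathbf X]\le e^{u^2\sigma^2S^2},\qquad u\in\mathbb R.$$
So $|w(\varepsilon)|\le z\sigma\sqrt\ell\,S$ except with conditional probability $2e^{-z^2\ell/4}$. The bias is bounded by the first term of (3.1). Outside the exceptional event, the error is at most $z\mathcal R(w)\le2z\omega_T(\theta,\ell)$.

(c) Let $(g,F)$ attain $\omega_T(\theta,\ell)$. With independent standard normal variables $\zeta_i$, put
$$\varepsilon_t=\sigma\zeta_iF_i(t,\mathbf X_t)/\|F_i\|,\qquad t\in I_i,$$
where $0/0=0$. This noise satisfies (N). Under $m=\pm g$, the observations are one and the same function of the vector $(\pm\|F_i\|+\sigma\zeta_i)_{i<T}$. Since $\sum\|F_i\|^2\le\sigma^2\ell$, every test between the two signs has an error probability of at least $\Phi(-\sqrt\ell)$ under one of them. Apply this to the sign of $\widetilde\theta$. □

### *An Inequality along the Path*

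Assume (C.1)–(C.3), and put
$$\bar\nu=\max(\nu,r),\qquad\bar d=\bar\nu-2r=\max(d^*,-r),\qquad\kappa=\frac{s}{2s+\max(d^*,0)},\qquad\eta=s-\kappa\bar\nu.$$
We have $\eta>0$. Indeed, if $d^*>0$, then $2s+d^*=\bar\nu+2(s-r)>\bar\nu$. Otherwise $\kappa\bar\nu=\bar\nu/2\le r<s$.

Fix an integer $K\ge1$. Let $i_1$ be the first $i\ge1$ with $K_i\le K$, and let $i_{k+1}$ be the first such $i\ge i_k+2$. The events
$$\Omega_K=\{i_k\le Kk\text{ for all }k\}$$
increase with $K$, and their union has probability one by (C.3). Write
$$\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}],\qquad\mathcal O_i(Q)=\int_{I_i}\mathbf 1\{\mathbf X_t\in Q\}\,dt.$$

**Lemma 6.1.** *Let $Q,Q'\subset O$ be Borel sets of volumes at most $h_j^d$ and $h_l^d$, with $j\le l$. On $\{K_i\le K\}$,*
$$\mathbb E_i\mathcal O_i(Q)\le C2^{-jd},\qquad\mathbb E_i[\mathcal O_i(Q)\mathcal O_i(Q')]\le C2^{-(j+l)d+j\bar\nu}.$$

*Proof.* The first bound is immediate from (C.1). The two parts of (C.1) together show that the conditional probability of $\{\mathbf X_t\in Q,\ \mathbf X_{t'}\in Q'\}$ is at most
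$$C2^{-(j+l)d}\min\big(2^{jd},|t-t'|^{-Hd}\big).$$
The integral $\int_0^1\min(2^{jd},u^{-Hd})\,du$ is at most $C2^{j\nu}$ if $\nu>0$, and at most $Cj$ otherwise. Both bounds are at most $C2^{j\bar\nu}$. □

The next lemma expresses a wavelet coefficient as an expected short-time difference along the path.

**Lemma 6.2.** *Let $Q_\lambda$ meet $D$, and put $j=|\lambda|$. On $\{K_i\le K\}$ there is an $\mathcal F_{i+1}$-measurable linear functional $\Lambda_{\lambda,i}$ on bounded Borel functions $F(t,\mathbf x)$ such that*
$$\mathbb E_i\Lambda_{\lambda,i}(g)=\theta_\lambda(g)\quad\text{if }g\text{ depends only on }\mathbf x,\tag{6.1}$$
$$|\Lambda_{\lambda,i}(F)|\le C2^{jd}\int_{I_i}|F(t,\mathbf X_t)|\,\mathbf 1\{\mathbf X_t\in Q_\lambda\}\,dt,\tag{6.2}$$
$$|\Lambda_{\lambda,i}(F)|\le C\|F\|\,2^{j(d-r)}\mathcal O_i(Q_\lambda).\tag{6.3}$$

*Proof.* We first choose interpolation nodes $(k/M,\mathbf y_k)$, $1\le k\le M$, for $\Pi$. The determinant of the monomials $t^a\mathbf x^{\boldsymbol\beta}$ at these nodes is a nonzero polynomial in $\mathbf y=(\mathbf y_1,\dots,\mathbf y_M)$. To see this, assign to each $\boldsymbol\beta$ as many nodes as there are allowed powers $a$. The coefficient of the resulting monomial $\prod_k\mathbf y_k^{\boldsymbol\beta(k)}$ is, up to sign, a product of Vandermonde determinants in distinct times.

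Hence the determinant has no zero on some closed cube $\mathcal V\subset[0,1]^{dM}$ of positive volume. For $\mathbf y\in\mathcal V$, $\mathbf u\in[0,1]^d$ and $P\in\Pi$, Lagrange's formula reads
$$P(0,\mathbf u)=\sum_{k=1}^Mc_k(\mathbf u,\mathbf y)P(k/M,\mathbf y_k).$$
The $c_k$ are bounded, and are polynomials in $\mathbf u$ of degree less than $r$. When $r\le1$, we simply have $c_1=1$.

The space $\Pi$ is invariant under translations and coordinate dilations. We may therefore transport this identity to the box $[t,t+\tau_j]\times Q_\lambda$, keeping the notation $c_k$. Let $\pi$ be the uniform density on the image of $\mathcal V$ in $Q_\lambda^M$. Put $t_k=t+k\tau_j/M$ and $\mathbf X'_t=(\mathbf X_{t_1},\dots,\mathbf X_{t_M})$, and let $p_t$ be the conditional density of $(\mathbf X_t,\mathbf X_t')$. Define
$$\Lambda_{\lambda,i}(F)=2\int_i^{i+1/2}\frac{2^{jd}\psi_\lambda(\mathbf X_t)\,\pi(\mathbf X'_t)}{p_t(\mathbf X_t,\mathbf X'_t)}\Big[F(t,\mathbf X_t)-\sum_{k=1}^Mc_k(\mathbf X_t,\mathbf X'_t)F(t_k,\mathbf X_{t_k})\Big]dt.$$
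If $\psi_\lambda$ is a scale function, omit the sum over $k$.

Taking $\mathbb E_i$ cancels $p_t$. For $F=g$, the first term in the bracket gives $\theta_\lambda(g)$. The other terms vanish because $\int\psi_\lambda(\mathbf u)c_k(\mathbf u,\mathbf y)\,d\mathbf u=0$. This proves (6.1).

The fraction vanishes unless all $M+1$ points lie in $Q_\lambda$. There, $\pi\le Ch_j^{-dM}$, while $p_t\ge K^{-1}h_j^{-dM}$ by (C.2). So the fraction is bounded by $C2^{jd}$, which proves (6.2).

For a wavelet, the bracket annihilates $\Pi$ and involves only points of one box of size $h_j$. It is therefore bounded by $C\|F\|h_j^r$, which proves (6.3). For a scale function, $j=j_0$ is fixed and (6.3) follows from (6.2). □

**Proposition 6.3.** *Let $\mathbf x\in D$ and $j_0\le j_1\le j_2$. Let $\mathcal L$ be the set of $\lambda$ with $\mathbf x\in Q_\lambda$ and $j_1\le|\lambda|\le j_2$. Put*
$$\theta=\sum_{\lambda\in\mathcal L}a_\lambda\theta_\lambda\quad\text{with }|a_\lambda|\le1,\qquad v=\sum_{j=j_1}^{j_2}2^{j\bar d}.$$
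*For every integer $1\le\ell\le T/(2K)$, the inequality*
$$\omega_T(\theta,\ell)\le C\big\{(v\ell/T)^{1/2}+2^{-\eta j_1}(\ell/T)^\kappa\big\}$$
*holds on $\Omega_K$, outside an event of probability at most $e^{-\ell/8}$. The constant is uniform for $s$ in compact subsets of $(r,R)$.*

*Proof.* Put
$$\Lambda_i=\sum_{\lambda\in\mathcal L}a_\lambda\Lambda_{\lambda,i},\qquad U_i=\sum_{\lambda\in\mathcal L}2^{|\lambda|(d-r)}\mathcal O_i(Q_\lambda).$$
On $\{K_i\le K\}$, (6.3) and Lemma 6.1 give
$$|\Lambda_i(F)|\le CU_i\|F\|,\qquad\mathbb E_iU_i^2\le C\sum_{j_1\le j\le l\le j_2}2^{-(j+l)r+j\bar\nu}\le C_1v.\tag{6.4}$$
The first bound also holds for any partial sum of the terms of $\Lambda_i$.

Let $N=\lfloor T/(2K\ell)\rfloor$, and split $\{1,\dots,N\ell\}$ into $\ell$ consecutive groups of size $N$. For a group $\Gamma$, define
$$\Delta_\lambda=\frac1N\sum_{k\in\Gamma}(\Lambda_{\lambda,i_k}-\theta_\lambda),\qquad\Delta=\sum_{\lambda\in\mathcal L}a_\lambda\Delta_\lambda,\qquad B_\Gamma=\sum_\mu2^{-|\mu|s}|\Delta(\psi_\mu)|.$$
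If $i_k=\infty$, the corresponding summand and $U_{i_k}$ are taken to be zero. By (6.2) and the uniform convergence of wavelet series,
$$|\Delta(g)|\le LB_\Gamma\qquad\text{for all }g\in\mathbf B_s(L).\tag{6.5}$$

Each $i_k-1$ is a stopping time, and $i_k+1\le i_{k+1}-1$. By (6.1), the summands of $\Delta_\lambda(\psi_\mu)$ are therefore martingale differences. Let $\mathbb E'$ denote expectation given $\mathcal F_{i_k-1}$, where $k$ is the first index of $\Gamma$. To bound $\mathbb E'B_\Gamma$, fix a level $l$ for $\mu$ and split $\Delta$ in two.

*Terms with $|\lambda|>l$.* Call their sum $\Delta'$. All the cubes $Q_\lambda$ contain $\mathbf x$, so only boundedly many $\mu$ of level $l$ contribute. Orthogonality of martingale differences, (6.4) and (2.1) give
$$\sum_{|\mu|=l}\mathbb E'|\Delta'(\psi_\mu)|\le C2^{lr}(v/N)^{1/2}.$$

*Terms with $|\lambda|=j\le l$.* By (6.2), $|\Lambda_{\lambda,i}(\psi_\mu)|\le C2^{jd}\mathcal O_i(Q_\lambda\cap Q_\mu)$. By Lemma 6.1, this variable has first conditional moment at most $C2^{(j-l)d}$ and second conditional moment at most $C2^{2(j-l)d+l\bar\nu}$. At most $C2^{(l-j)d}$ indices $\mu$ of level $l$ contribute. Using the first moment or the second, we obtain
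$$\sum_{|\mu|=l}\mathbb E'|\Delta_\lambda(\psi_\mu)|\le C\min\big(1,2^{l\bar\nu/2}N^{-1/2}\big)\le C2^{l\kappa\bar\nu}N^{-\kappa},$$
since $2\kappa\le1$. There are at most $C(l-j_1+1)$ such $\lambda$, and none if $l<j_1$.

Multiply both estimates by $2^{-ls}$ and sum over $l$. As $s>r$ and $\eta>0$,
$$\mathbb E'B_\Gamma\le B_0:=C\big\{(v/N)^{1/2}+2^{-\eta j_1}N^{-\kappa}\big\}.$$

Call $\Gamma$ *good* if $B_\Gamma\le8B_0$ and $\sum_{k\in\Gamma}U_{i_k}^2\le8C_1Nv$. By Markov's inequality, each group is good with conditional probability at least $3/4$, given the preceding groups. By the Azuma–Hoeffding inequality, at least $\ell/2$ groups are good, except with probability $e^{-\ell/8}$.

Suppose that this happens and that $\Omega_K$ occurs. Then $i_{N\ell}\le T/2$, so all the blocks used lie in $[0,T)$. Let $(g,F)$ be any admissible system. The groups are disjoint, so some good group satisfies $\sum_{k\in\Gamma}\|F_{i_k}\|^2\le2\sigma^2$. By (6.2) and (3.2), $\Lambda_{i_k}(g)=\Lambda_{i_k}(F_{i_k})$. For this group, (6.4), (6.5) and the Cauchy–Schwarz inequality yield
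$$\theta(g)=\frac1N\sum_{k\in\Gamma}\Lambda_{i_k}(F_{i_k})-\Delta(g)\le C\sigma(v/N)^{1/2}+8LB_0.$$
Since $N\ge T/(4K\ell)$, the inequality follows. The constant depends on $s$ only through the sums of the two series in $l$, which are locally bounded on $(r,R)$. □

### *Proof of Theorem 4.2*

For $g\in\mathbf B_s(L)$ and $J\ge j_0$,
$$\Big|g(\mathbf x)-\sum_{|\lambda|\le J}\psi_\lambda(\mathbf x)\theta_\lambda(g)\Big|\le C2^{-Js}.$$
Choose $J$ with $2^{Js}\asymp(T/\ell)^\kappa$. Apply Proposition 6.3 to a constant multiple of this sum, with $j_1=j_0$ and $j_2=J$. The quantity $v$ is of order $1$, $J$ or $2^{Jd^*}$ according as $d^*$ is negative, zero or positive. In each case, for $\mathbf x\in D$ and integers $1\le\ell\le T/(2K)$,
$$\mathbb P\big(\Omega_K\cap\{\omega_T(\delta_{\mathbf x},\ell)>C\rho(T/\ell)\}\big)\le e^{-\ell/8}.\tag{6.6}$$

(a) We have $\omega_T(\delta_{\mathbf x},1)\le\omega_T(\delta_{\mathbf x},\ell)$ and $\rho(T/\ell)\le\sqrt\ell\,\rho(T)$. Taking $K$ and $\ell$ large in (6.6) shows that $\omega_T(\delta_{\mathbf x},1)=O_{\mathbb P}(\rho(T))$. Theorem 3.1(b) concludes.

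(b) Let $s'$ be the largest $s_k\le s$, which exists for large $T$. For $s_k\le s'$ we have $m\in\mathbf B_{s_k}(L)$. We use Theorem 3.1(b), then (6.6) with $s'$ in place of $s$, and a union bound. On $\Omega_K$, outside an event of probability at most
$$CT^{qd}\big(e^{-\ell/4}\log T+e^{-\ell/8}\big)\le CT^{-2},$$
two things hold at every chosen point $\mathbf x$. All the intervals with $s_k\le s'$ contain $m(\mathbf x)$, and the interval for $s'$ has length at most $C\rho(T/\ell)$. Here we used that replacing $s'$ by $s$ changes $\rho(T/\ell)$ by a bounded factor, because $|s-s'|\le1/\log T$.

The value of $\widehat m_T^{\,a}$ on the cell then lies in the interval for $s'$. The oscillation of $m$ on a cell is $O(1/T)$. The Borel–Cantelli lemma proves the claim on each $\Omega_K$, and hence almost surely.

(c) Now $\kappa=1/2$ and $\eta'=\min(\eta,-\bar d/2)>0$. Fix an integer $n\ge1$ and put $\ell_j=8(dj+n)$. For large $T$, we have $\ell_j\le T/(2K)$ at all levels used. For $|\lambda|=j$, Proposition 6.3 with $j_1=j_2=j$ gives
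$$\omega_T(\theta_\lambda,1)\le\omega_T(\theta_\lambda,\ell_j)\le C2^{-\eta'j}(\ell_j/T)^{1/2}$$
on $\Omega_K$, except with probability $e^{-\ell_j/8}$. Combine this with Theorem 3.1(b) for $z^2=\ell_j$. On $\Omega_K$, except with probability $3e^{-dj-n}$,
$$|\widehat\theta^{(1)}_\lambda-\theta_\lambda(m)|\le C\ell_j2^{-\eta'j}T^{-1/2}.$$
At most $C2^{jd}$ indices of level $j$ are used, so the exceptional probabilities add up to at most $Ce^{-n}$. Outside these events,
$$\sup_D|\widehat m_T^{\,w}-m|\le CT^{-1/2}\sum_j\ell_j2^{-\eta'j}+C/T\le CnT^{-1/2}.$$
Taking $K$ and $n$ large finishes the proof. □

### *Proof of Theorem 4.3*

Let $b$ be smooth, with $0\le b\le1$, $b=1$ on $\{|\mathbf x|\le1/2\}$ and $b=0$ on $\{|\mathbf x|\ge1\}$. By the vanishing moments, the coefficients of $b((\cdot-\mathbf x)/h)$ at level $l$ are $O(\min(1,(2^lh)^{-R}))$. Hence
$$h^sb\big((\cdot-\mathbf x)/h\big)\in\mathbf B_s(C),\qquad 0<h\le1.\tag{6.7}$$
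Let $\chi$ be smooth, supported in $(0,1)$, with integral one. For a two-sided Brownian motion $W$ independent of $\mathbf X$, put $V_t=\int\chi(t-u)\,dW_u$.

*The noise.* Let $\mathcal J$ be a finite set of levels with minimum $J$. Let $\mathbf x_1,\dots,\mathbf x_p\in D$ be at mutual distances greater than $2^{1-J}$. Put $b_{n,j}=b(2^j(\cdot-\mathbf x_n))$. With independent copies $(W^{n,j},V^{n,j})$ of $(W,V)$, define
$$\xi(t,\mathbf x)=\sigma_0\sum_{n=1}^p\sum_{j\in\mathcal J}2^{-jr}b_{n,j}(\mathbf x)V_t^{n,j}.$$
We claim that (N) holds for a constant $\sigma_0>0$ that does not depend on $\mathcal J$ or on the points.

Let $w$ be supported in $I_i$. Given $\mathbf X$, the variable $w(\varepsilon)$ is centered Gaussian and independent of the noise before time $i-1$. Its standard deviation is the supremum of $\sigma_0\sum_tw_tF(t,\mathbf X_t)$ over the functions
$$F(t,\mathbf x)=\sum_{n,j}2^{-jr}b_{n,j}(\mathbf x)(\chi*e_{n,j})(t),\qquad\sum_{n,j}\|e_{n,j}\|_{L_2}^2\le1.$$
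So it suffices to show that $\|F\|\le C$.

Each derivative of $\chi*e_{n,j}$ is bounded uniformly in $n$ and $j$. In particular $|F|\le C$. Fix a box of size $h\le1$. The terms with $2^{-j}\le h$ contribute at most $Ch^r$. Let $F'$ be the sum of the other terms. The spatial derivatives of the $b_{n,j}$ vanish outside disjoint open annuli, so
$$|\partial_t^a\partial_{\mathbf x}^{\boldsymbol\beta}F'|\le C\max(1,h^{r-|\boldsymbol\beta|}),\qquad a+|\boldsymbol\beta|\le R.$$
Expand $F'$ at a corner of the box, with remainder of order $R$. The terms with $a/H+|\boldsymbol\beta|<r$ belong to $\Pi$. Every other term, including the remainder, is at most
$$C\max(1,h^{r-|\boldsymbol\beta|})\,h^{a/H+|\boldsymbol\beta|}\le Ch^r.$$
This proves the claim. The same argument with $F=\chi*e$ shows that $\varepsilon_t=\sigma_0V_t$ satisfies (N) for small $\sigma_0$.

*The hypotheses.* Suppose that $d^*\ge0$. Let $m_0=0$ and $m_n=\alpha\sum_{j\in\mathcal J}b_{n,j}$, and let $P_n$ be the law of the data under $m_n$. Given $\mathbf X$, add the drift $\alpha2^{jr}/\sigma_0$ to $W^{n,j}$ on the union of the intervals $[i-1,i+1]$, $i<T$, for which $\mathbf X$ comes within $2^{-j}$ of $\mathbf x_n$ during $I_i$. This shifts $V^{n,j}_t$ by exactly $\alpha2^{jr}/\sigma_0$ whenever $b_{n,j}(\mathbf X_t)\ne0$. Done for all $j\in\mathcal J$, it turns $P_0$ into $P_n$. The Cameron–Martin formula and (C.4) bound the Kullback–Leibler divergence:
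$$\mathrm{KL}(P_n,P_0)\le C\alpha^2\sum_{j\in\mathcal J}2^{2jr}\,T2^{-j\nu}=C\alpha^2T\sum_{j\in\mathcal J}2^{-jd^*}.$$

Let $\ell$ be $1$ or $\log T$, and let $c_1>0$ be small.

- If $d^*>0$, take $\mathcal J=\{J\}$, $2^J\asymp(T/\ell)^{1/(2s+d^*)}$ and $\alpha=c_12^{-Js}$.
- If $d^*=0$, take $\mathcal J=\{J,\dots,2J\}$, $2^J\asymp T^{1/(8s)}$ and $\alpha=c_1(\ell/(JT))^{1/2}$.

In both cases (6.7) gives $m_n\in\mathbf B_s(L)$ for large $T$. Moreover,
$$\mathrm{KL}(P_n,P_0)\le Cc_1^2\ell,\qquad m_n(\mathbf x_n)=\alpha\,\#\mathcal J\ge cc_1\rho(T/\ell).$$

For the pointwise bound, take $\ell=1$, $p=1$ and $\mathbf x_1=\mathbf x$. For small $c_1$, Pinsker's inequality shows that $P_0$ and $P_1$ are within $1/2$ in total variation. Any estimator then errs by at least $m_1(\mathbf x)/2$ with probability at least $1/4$ under one of them.

For the uniform bound, take $\ell=\log T$ and $p\asymp2^{Jd}$ points in $D$. Then $\log p\asymp\log T$, so $\mathrm{KL}(P_n,P_0)\le\frac1{10}\log p$ for small $c_1$. Under this condition, Fano's lemma (Tsybakov (2009), Theorem 2.5) states that any estimator errs by at least half the minimal distance between the hypotheses, under one of them, with probability bounded below by an absolute constant. The minimal uniform distance is $m_1(\mathbf x_1)$, which gives the claim.

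Finally, if $d^*<0$, take $\varepsilon_t=\sigma_0V_t$ and the constant functions $0$ and $c_1T^{-1/2}$. A constant drift on $[-1,T]$ shows that the divergence is at most $Cc_1^2$, and we conclude as in the pointwise case. □

### *Proof of Theorem 4.4*

Write $h=h_T$ and $m_T(\mathbf x)=\int_0^Tw(t)Y_t\,dt$, where $w$ depends only on $\mathbf X$ and $\int w=1$. Take $\varepsilon_t=\sigma_0V_t$ and
$$m=c(\zeta h)^sb\big((\cdot-\mathbf x)/(\zeta h)\big)\in\mathbf B_s(L),$$
where $\zeta\in(0,1)$ is a constant chosen below. By the hypothesis, (C.4) and Markov's inequality, the following hold together with probability at least $1/2$:

- $|w|\le C/(Th^d)$;
- $w$ vanishes outside at most $CTh^\nu$ blocks $I_i$;
- the time spent by $\mathbf X$ within $\zeta h$ of $\mathbf x$ is at most $CT(\zeta h)^d$.

On this event $|\int w(t)m(\mathbf X_t)\,dt|\le C\zeta^dm(\mathbf x)$. For small $\zeta$, the conditional bias is therefore at least $m(\mathbf x)/2\ge ch^s$ in absolute value.

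The conditional variance is $\sigma_0^2\int\overline w^{\,2}$, where $\overline w(u)=\int w(t)\chi(t-u)\,dt$. The function $\overline w$ has integral one and is supported in a set of measure at most $CTh^\nu$. By the Cauchy–Schwarz inequality, the variance is at least $c/(Th^\nu)$.

A Gaussian variable with mean $\mu$ and standard deviation $\varsigma$ has absolute value at least $\max(|\mu|,\varsigma)/2$ with probability at least $1/2$. Since $\max(h^s,(Th^\nu)^{-1/2})\ge T^{-s/(2s+\nu)}$, the theorem follows. □

### *Proof of Proposition 4.1*

(a), (b). Let $\mathcal F_t$ be generated by the whole of $\mathbf Z$ and by the increments of $\mathbf W$ up to time $t$. For $t\in I_i$, write
$$\mathbf X_t=\boldsymbol\mu_t+\mathbf G'_t,\qquad\mathbf G_t'=\int_{i-1}^t\gamma(t-u)\,d\mathbf W_u.$$
The process $\mathbf G'$ is independent of $\mathcal F_{i-1}$. The function $\boldsymbol\mu$ is $\mathcal F_{i-1}$-measurable and differs from $\mathbf Z$ by a smooth function. Its $H$-Hölder norms on the blocks $I_i$ are thus finite, and they form a stationary sequence.

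For one coordinate $G'$ of $\mathbf G'$, consider the Gaussian vector
$$\Big(G'_t,\ \tau^{-H}(G'_{t+k\tau/M}-G'_t),\ 1\le k\le M\Big).$$
Its variances are bounded, since $\mathbb E|\mathbf G_u-\mathbf G_0|^2\le Cu^{2H}$. The determinant of its covariance matrix is bounded below, for the following reasons.

- In case (a), the successive conditional variances are at least $\int_0^1\gamma^2$ for the first entry and $\tau^{-2H}\int_0^{\tau/M}\gamma^2\ge c$ for the others.
- In case (b), $M=1$, and the covariance matrix dominates the Gram matrix in $L_2[0,1]$ of $\gamma$ and $\tau^{-1}(\gamma(\cdot+\tau)-\gamma)$. The second function is $e^{-\tau}e^{-u}$ plus a multiple of $\gamma$, so the Gram determinant equals $ce^{-2\tau}$.

The density of the vector is therefore bounded above, and bounded below on bounded sets, uniformly in $t$ and $\tau$. The same holds with $M$ replaced by $1$. Undoing the scaling and the shift by $\boldsymbol\mu$ gives (C.1) and (C.2), with $K_i$ a finite function of the Hölder norm of $\boldsymbol\mu$ on $I_i$. Condition (C.3) follows by stationarity.

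The first bound in (C.4) holds because $\mathbf G_t$ has a bounded density and is independent of $\mathbf Z$. For the second, let $h$ be small and $\tau=h^{1/H}$. Write $\mathbf G_u=\varrho(u)\mathbf G_0+\mathbf G''_u$, with $\mathbf G''$ independent of $\mathbf G_0$. For $u\le\tau$ we have $|1-\varrho(u)|\le Ch$, and Kolmogorov's criterion gives $\mathbb E\sup_{u\le\tau}|\mathbf G''_u|^d\le Ch^d$. If $\mathbf X$ comes within $h$ of $\mathbf x$ during $[0,\tau]$, then
$$|\mathbf G_0-(\mathbf x-\mathbf Z_0)|\le C\Big(h+h|\mathbf x-\mathbf Z_0|+\sup_{u\le\tau}|\mathbf G''_u|+\sup_{u\le\tau}|\mathbf Z_u-\mathbf Z_0|\Big).$$
The center and radius of this ball are independent of $\mathbf G_0$, and the radius has $d$-th moment at most $Ch^d$. So the event has probability at most $Ch^d$. Covering $I_i$ by $\lceil1/\tau\rceil$ intervals of length $\tau$ gives (C.4).

(c) The Markov property and the bounds on $p_t$ give (C.1) and (C.2), with $K_i$ a finite function of $|\mathbf X_{i-1}|$. Condition (C.3) follows by stationarity. The marginal density is bounded, so the expected time spent within $2h$ of $\mathbf x$ during $[i,i+2]$ is at most $Ch^d$. Let $h\le1$. After the process comes within $h$ of $\mathbf x$, the strong Markov property shows that it spends an expected time at least $ch^2$ within $2h$ of $\mathbf x$ during the next $h^2$ units of time. The hitting probability is therefore at most $Ch^{d-2}$. □

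## REFERENCES

1. D. Blanke and D. Bosq, "A Family of Minimax Rates for Density Estimators in Continuous Time", Stochastic Anal. Appl. **18**, 871–900 (2000).
2. D. Blanke and D. Bosq, "Regression Estimation and Prediction in Continuous Time", J. Japan Statist. Soc. **38**, 15–26 (2008).
3. D. Bosq, "Parametric Rates of Nonparametric Estimators and Predictors for Continuous Time Processes", Ann. Statist. **25**, 982–1000 (1997).
4. S. Bouzebda, S. Didi, and L. El Hajj, "Multivariate Wavelet Density and Regression Estimators for Stationary and Ergodic Continuous Time Processes: Asymptotic Results", Math. Methods Statist. **24**, 163–199 (2015).
5. T. T. Cai and M. Yuan, "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition", Ann. Statist. **39**, 2330–2355 (2011).
6. J. V. Castellana and M. R. Leadbetter, "On Smoothed Probability Density Estimation for Stationary Processes", Stochastic Process. Appl. **21**, 179–193 (1986).
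7. H. Dette, A. Pepelyshev, and A. Zhigljavsky, "The BLUE in Continuous-Time Regression Models with Correlated Errors", Ann. Statist. **47**, 1928–1959 (2019).
8. D. L. Donoho, "Statistical Estimation and Optimal Recovery", Ann. Statist. **22**, 238–270 (1994).
9. K. Fan, "Minimax Theorems", Proc. Nat. Acad. Sci. USA **39**, 42–47 (1953).
10. M. B. Giles, "Multilevel Monte Carlo Path Simulation", Oper. Res. **56**, 607–617 (2008).
11. P. Hall and A. Yatchew, "Nonparametric Estimation When Data on Derivatives Are Available", Ann. Statist. **35**, 300–323 (2007).
12. E. J. Hannan, "Linear Regression in Continuous Time", J. Austral. Math. Soc. Ser. A **19**, 146–159 (1975).
13. D. A. Hirshberg and S. Wager, "Augmented Minimax Linear Estimation", Ann. Statist. **49**, 3206–3227 (2021).
14. F. Leblanc, "Discretized Wavelet Density Estimators for Continuous Time Stochastic Processes", in *Wavelets and Statistics* (Springer, New York, 1995), pp. 209–224.
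15. O. V. Lepski, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl. **35**, 454–466 (1990).
16. Y. Meyer, *Wavelets and Operators* (Cambridge Univ. Press, Cambridge, 1992).
17. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
18. J. Shen and S. Sun, "Optimal and Superoptimal Convergence Rate of the Local Linear Estimator of Nonparametric Regression Function in Continuous Time", C. R. Math. Acad. Sci. Paris **348**, 211–215 (2010).
19. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
20. N. Wang, "Marginal Nonparametric Kernel Regression Accounting for Within-Subject Correlation", Biometrika **90**, 43–52 (2003).
21. Z. Xiao, O. B. Linton, R. J. Carroll, and E. Mammen, "More Efficient Local Polynomial Estimation in Nonparametric Regression with Autocorrelated Errors", J. Amer. Statist. Assoc. **98**, 980–992 (2003).
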